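\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pq}{\mathscr{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The cost of ignoring the informed player's actions in discounted semi-Markov games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study finite discounted zero-sum semi-Markov games in which a fixed type, known only to Player 1, affects the payoff but not the transitions. A policy of Player 2 is called blind if it uses the states and his own actions, but not the actions of Player 1. The algorithm of Chen, Guo and Liao for Player 2 returns such a policy. Firstly, we show that it need not be optimal. Secondly, we bound the loss of the best blind policy, uniformly in the discount rate and in the numbers of states and actions. Suppose that payoffs are normalized to $[0,1]$, that there are $N$ types, and that the next state fails to identify the action of Player 1 conclusively with probability at most $\eta$. Then the binary relative entropy between the value and the blind value is at most $\eta\log N$. Finally, we construct matching examples for every channel from actions to signals whose rows are linearly independent. If $\eta$ is the corresponding parameter of the channel, the largest loss lies between $\sqrt{1-N^{-c_0\eta}}$ and $\sqrt{1-N^{-\eta}}$ for an absolute constant $c_0>0$, and the bound $\eta\log N$ is asymptotically exact as $N\to\infty$. In the worst case over games with two types, erasures at rate $\eta$ therefore cost of order $\sqrt\eta$, while symmetric errors at an arbitrarily small positive rate cost at least a fixed amount.

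\medskip\noindent{\bf Key Words.} semi-Markov games, incomplete information, imperfect monitoring, relative entropy, lower bounds

\medskip\noindent{\bf MSC 2020 Subject Classification.} Primary: 91A27, 91A15; secondary 94A17, 60G42

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM}, one player knows the payoff function and the other has to learn about it from her actions. The theory extends to the case where he sees only a random signal of each action. If the signal distributions of the different actions are linearly independent and do not depend on the type, the noise leaves the limit value unchanged \cite{AM}.

Optimal policies for the uninformed player are usually obtained from the dual game of De Meyer \cite{DM}; see also Rosenberg \cite{R}, Sorin \cite{S} and Li, Langbort \& Shamma \cite{LLS}. These policies update a vector, indexed by the types, after each action of the informed player. Chen, Guo \& Liao \cite{CGL} added to the model a public state, which both players control through a semi-Markov kernel. They proved that the discounted value exists and satisfies an optimality equation. They also proposed a dual equation and an algorithm in which the vector is updated from the next state alone. If that equation were valid, Player 2 would never need to look at the actions of Player 1.

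The equation fails in general (Proposition \ref{example}). It nevertheless raises a natural question: how much can Player 2 lose by watching only the states and his own actions? We call such policies \emph{blind}. The case most favourable to them is the one where the action of Player 1 does not enter the payoff, and influences the transition only through a signal which is recorded in the next state. A blind player then sees every part of the play that the payoff depends on. One may expect his loss to be small if, in addition, the signal is nearly always correct.

A stage-by-stage coupling supports this only when the noise rate is small compared with the reciprocal of the number of stages. The closest general theory that we know is that of Gensbittel, P\k{e}ski \& Renault \cite{GPR}. They express the largest difference of values between two information structures, over all one-shot zero-sum games, as a total variation distance between garblings. In our problem the information is produced by the informed player, over an unbounded number of stages. To our knowledge, neither a bound independent of the horizon nor matching examples were known.

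We normalize payoffs to $[0,1]$, and write $v^*$ for the value and $v^{\bl}\ge v^*$ for the best guarantee of a blind policy. A signal is \emph{ambiguous} if at least two actions can produce it, and $\eta$ is the largest probability of an ambiguous signal. Our contributions are the following.

1) Every finite game of the model in \cite{CGL} with $N$ types satisfies
\begin{equation}\label{intro}
\kl(v^*\,\|\,v^{\bl})\le \eta\log N ,
\end{equation}
where $\kl$ is the binary relative entropy and the next state serves as the signal. The discount rate and the numbers of states and actions do not appear.

2) Fix any channel from actions to signals with linearly independent rows, and any $N\ge2$. Over the games of the favourable kind described above, with at most $N$ types,
$$
\sqrt{1-N^{-c_0\eta}}\ \le\ \sup\,(v^{\bl}-v^*)\ \le\ \sqrt{1-N^{-\eta}},
$$
where $c_0>0$ is an absolute constant. Thus only conclusive evidence counts. A binary symmetric channel has $\eta=1$ however small its error probability is, and with many types the loss can then be almost the whole range of payoffs.

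3) For each such channel with $\eta>0$, the bound (\ref{intro}) is asymptotically exact as $N\to\infty$, including its constant.

The lower bounds are worst-case statements. Our examples depend on the channel and on $N$, and they have many states, many actions for Player 2 and short sojourn times. Player 1 is paid for spelling out her type through the channel, while Player 2 bets on the signals. She can make the signals independent and identically distributed, so that a blind gambler wins nothing on average. To deliver the right message, however, she has to compensate for the noise of the channel. A gambler who sees her actions knows the past noise and can profit from this.

Several ingredients are borrowed. The upper bound combines a garbling argument, as in \cite{GPR}, with the entropy accounting of Neyman \cite{N} and Gossner \cite{G}. For comparisons of channels with erasure channels and for reverse data processing inequalities, see Polyanskiy \& Wu \cite{PW} and Belzig et al.\ \cite{BGSW}. An informed player who reveals her information through signals that look like pure noise appears in the market models of Kyle \cite{Ky} and De Meyer \& Moussa Saley \cite{DMS}, and in posterior matching \cite{SF}. The use of a gambler's capital as a test follows Kelly \cite{Ke} and Shafer \& Vovk \cite{SV}. The potential in Section 5 is that of exponential weights \cite{CL}.

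Section 2 contains the model and the counterexample to the dual equation (Proposition \ref{example}). The upper bound (Theorem \ref{upper}) is proved in Section 3. In Section 4 we construct the betting games and prove the two-sided estimate (Theorem \ref{main}). Section 5 gives the exact constant (Theorem \ref{exact}).

\section{The game model and preliminaries}

{\bf Terminologies and notations.} For a finite set $E$, $\pq(E)$ is the set of probability distributions on $E$. Logarithms are natural unless a base is shown. We write $H$ for entropy, $\KL$ for relative entropy, and $\kl(u\|u')$ for the relative entropy between the Bernoulli laws with means $u$ and $u'$. We use the chain rule and the data processing inequality \cite{CT}, as well as the inequalities of Pinsker and of Bretagnolle \& Huber \cite{BH}:
\begin{equation}\label{PBH}
|u-u'|\le\min\Big\{\sqrt{\kl(u\|u')/2},\ \sqrt{1-e^{-\kl(u\|u')}}\Big\}.
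\end{equation}

As in \cite{CGL}, a game $G$ consists of finite sets $K,S,A,B$ of types, states and actions, a prior $p\in\pq(K)$, a semi-Markov kernel $Q(t,j|i,a,b)$ with $Q(0,j|i,a,b)=0$, and a payoff rate $c(k,i,a,b)$. We include the initial state $i_0$ in the data, fix a discount rate $\alpha>0$, and assume throughout that $0\le c\le1$.

The type $\kappa$ has law $p$, and only Player 1 learns it. At each decision epoch the players choose actions $a$ and $b$ simultaneously. If the state is $i$, then $Q(t,j|i,a,b)$ is the probability that the next epoch comes within time $t$ and has state $j$. A history is $h_n=(i_0,a_0,b_0,\dots,a_{n-1},b_{n-1},i_n)$. Policies $\pi\in\Pi$ and $\sigma\in\Sigma$ are families of distributions $\pi_n^{(k)}(\cdot|h_n)\in\pq(A)$ and $\sigma_n(\cdot|h_n)\in\pq(B)$. Player 1 maximizes
$$
v(\pi,\sigma):=\alpha\,\EE^{\pi,\sigma}\int_0^\infty e^{-\alpha t}c(\kappa,X_t,A_t,B_t)\,\mathrm dt\ \in[0,1],
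$$
where $X_t,A_t,B_t$ are the state and the actions in force at time $t$. The value $v^*=\inf_\sigma\sup_\pi v(\pi,\sigma)=\sup_\pi\inf_\sigma v(\pi,\sigma)$ exists by \cite[Theorem 3.4]{CGL}. The regularity assumption of that theorem follows here from finiteness and the right continuity of $Q$ at $0$.

It is convenient to replace discounting by killing. Put
$$
q(j|i,a,b):=\int_0^\infty e^{-\alpha t}Q(\mathrm dt,j|i,a,b),\qquad \beta:=\max_{i,a,b}\sum_jq(j|i,a,b)<1 .
$$
In the \emph{killed play}, the state moves to $j$ with probability $q(j|i,a,b)$, and the play stops with the remaining probability. Let $\tau$ be its last epoch. Integrating out the sojourn times gives
\begin{equation}\label{killed}
v(\pi,\sigma)=\EE\big[c(\kappa,i_\tau,a_\tau,b_\tau)\big].
\end{equation}

\begin{defn}
Let $\bar h_n=(i_0,b_0,\dots,b_{n-1},i_n)$ be the history $h_n$ with the actions of Player 1 deleted. A policy $\sigma$ is \emph{blind} if $\sigma_n(\cdot|h_n)$ depends only on $\bar h_n$. The set of blind policies is $\Sigma^{\bl}$, and the \emph{blind value} is
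$$
v^{\bl}:=\inf_{\sigma\in\Sigma^{\bl}}\sup_{\pi\in\Pi}v(\pi,\sigma).
$$
\end{defn}

\begin{defn}
A state $j$ is \emph{ambiguous at $(i,b)$} if $q(j|i,a,b)>0$ for at least two actions $a$. The \emph{ambiguity} of $G$ is
$$
\eta(G):=\max_{i,a,b}\ \sum_{j\text{ ambiguous at }(i,b)}q(j|i,a,b).
$$
\end{defn}

A \emph{channel} is a family of rows $W(\cdot|a)\in\pq(Y)$, $a\in A$, where $Y$ is a finite set of signals. We discard the signals that no action produces. A signal $y$ is ambiguous if $W(y|a)>0$ for at least two actions, and
$$
\eta(W):=\max_{a\in A}\sum_{y\text{ ambiguous}}W(y|a).
$$

\begin{defn}
A \emph{$W$-game} is a game with $S=S_0\times Y$ in which all sojourn times equal a constant $\Delta>0$, the payoff rate depends only on the type and the state, and the transitions have the following form for some map $F$. At the state $i$, under the actions $(a,b)$, a signal $y$ is drawn from $W(\cdot|a)$ and the next state is $(F(i,b,y),y)$. We put
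$$
\Loss(W,N):=\sup\{v^{\bl}-v^*:\ \text{$W$-games with at most $N$ types}\}.
$$
\end{defn}

In a $W$-game, a possible next state is ambiguous exactly when its signal is. Hence $\eta(G)\le\eta(W)$.

With any fixed rule for breaking ties, Algorithm 2 of \cite{CGL} computes the mixed action at epoch $n$ from $i_0,\dots,i_n$ alone. Its output is therefore blind. A classical payoff function from \cite{AM} shows that this is not always enough.

\begin{prop}\label{example}
Take one state, $K=A=B=\{1,2\}$, the uniform prior, $\alpha=1$ and sojourn times equal to $\log2$. Let $c(k,a,b)=1$ if $a=b=k$, and $c(k,a,b)=0$ otherwise. Then $v^*\le1/3$ and $v^{\bl}\ge1/2$. Moreover, the dual equation of \cite[Proposition 5.7]{CGL} fails in this game.
\end{prop}

\begin{proof}
Epoch $n$ has weight $2^{-n-1}$. By always playing her type, Player 1 obtains $1/2$ against every blind policy. Now let Player 2 play uniformly at epoch $2m$, and play the action different from $a_{2m}$ at epoch $2m+1$. Whether or not $a_{2m}=\kappa$, these two epochs give Player 1 at most $4^{-m-1}$ in expectation. Hence $v^*\le1/3$.

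Let $V^*(p')$ be the value with prior $p'$, and let $U^*(z)=\max_{p'}\{V^*(p')-\langle p',z\rangle\}$. Since the posteriors average to the prior, the equation in question reads
$$
U^*(z)=\min_{\nu,w}\max_{p',\mu}\Big\{\frac12\sum_{k,a,b}p'_k\mu^{(k)}(a)\nu(b)c(k,a,b)-\langle p',z\rangle+\frac12\big(U^*(w)+\langle p',w\rangle\big)\Big\}.
$$
By \cite[Theorem 5.5]{CGL} there is $z$ with $U^*(z)+\langle p,z\rangle=v^*$. Take $p'=p$ and $\mu^{(k)}(k)=1$, and use $U^*(w)+\langle p,w\rangle\ge v^*$. The equation gives $v^*\ge\frac14+\frac12v^*$, which contradicts $v^*\le1/3$.
\end{proof}

The gap in the proof in \cite{CGL} is at the point where an infimum over the continuation vector is taken out of a sum over $(a,j)$. The minimizer depends on $a$ as well as on $j$. The existence of an optimal policy for Player 2 is not affected, since it also follows from the compactness of $\Sigma$ in the product topology.

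\section{An upper bound for the loss of blind policies}

The main conclusion of this section holds for every game of Section 2. It concerns the best blind policy, rather than the output of a particular algorithm.

\begin{thm}\label{upper}
Every game $G$ satisfies
$$
\kl(v^*\,\|\,v^{\bl})\le\eta(G)H(p).
$$
In particular, $v^{\bl}-v^*\le\min\big\{\sqrt{\eta(G)H(p)/2},\ \sqrt{1-e^{-\eta(G)H(p)}}\big\}$.
\end{thm}

The proof needs two lemmas. Let $\Pi^{\bl}$ be the set of policies of Player 1 for which $\pi_n^{(k)}(\cdot|h_n)$ depends only on $k$ and $\bar h_n$.

\begin{lem}\label{minimax}
It holds that $v^{\bl}=\sup_{\pi\in\Pi^{\bl}}\inf_{\sigma\in\Sigma^{\bl}}v(\pi,\sigma)$.
\end{lem}

\begin{proof}
Restrict Player 2 to $\Sigma^{\bl}$ and count only the first $n$ epochs. The result is a finite game with perfect recall, so it has a value by the theorems of Kuhn and von Neumann (see \cite{S}). The truncation changes each payoff by at most $\beta^n$. Hence $v^{\bl}=\sup_{\pi\in\Pi}\inf_{\sigma\in\Sigma^{\bl}}v(\pi,\sigma)$.

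Given $\pi\in\Pi$, put $\varpi^{(k)}(h_n)=\prod_{m<n}\pi_m^{(k)}(a_m|h_m)\,q(i_{m+1}|i_m,a_m,b_m)$ and
$$
\tilde\pi_n^{(k)}(a|\bar h_n):=\frac{\sum\varpi^{(k)}(h_n)\pi_n^{(k)}(a|h_n)}{\sum\varpi^{(k)}(h_n)} .
$$
The sums run over the histories with the given $\bar h_n$, and the definition is arbitrary if the denominator vanishes. By induction on $n$, the denominator and the numerator do not change when $\pi$ is replaced by $\tilde\pi$. The probability that the killed play reaches $(k,\bar h_n,a_n,b_n)$ under a blind $\sigma$ is the numerator times $p_k\prod_{m\le n}\sigma_m(b_m|\bar h_m)$. By (\ref{killed}), $v(\tilde\pi,\sigma)=v(\pi,\sigma)$ for every $\sigma\in\Sigma^{\bl}$.
\end{proof}

\begin{lem}\label{simulate}
For each $\pi\in\Pi^{\bl}$ and $\sigma\in\Sigma$ there is $\sigma'\in\Sigma^{\bl}$ such that
$$
\kl\big(v(\pi,\sigma)\,\|\,v(\pi,\sigma')\big)\le\eta(G)H(p).
$$
\end{lem}

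\begin{proof}
\underline{Step 1, construction of $\sigma'$.} Let $P$ be the law of $(\kappa,h_\tau,a_\tau,b_\tau)$ in the killed play under $(\pi,\sigma)$. Neither $\sigma$ nor $q$ depends on the type. Hence the posterior at a history $h_n$ of positive probability is
$$
p^n(k)\ \propto\ p_k\prod_{m<n}\pi^{(k)}_m(a_m|\bar h_m).
$$
Put $\bar\pi_n(\cdot|h_n)=\sum_kp^n(k)\pi_n^{(k)}(\cdot|\bar h_n)$, and let $\bar\pi_n$ be uniform at the other histories.

Player 2 keeps a fictitious history $\hat h_n$, made of the true states, his true actions and invented actions of Player 1. He draws $b_n$ from $\sigma_n(\cdot|\hat h_n)$. On seeing $i_{n+1}$, he invents the action $\hat a_n=a$ with probability proportional to $\bar\pi_n(a|\hat h_n)\,q(i_{n+1}|i_n,a,b_n)$, or uniformly if all these numbers vanish. This procedure does not use the true actions of Player 1. By Kuhn's theorem it is equivalent to a policy $\sigma'\in\Sigma^{\bl}$.

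Let $P'$ be the law of $(\kappa,\hat h_\tau,a_\tau,b_\tau)$ when the procedure is played against $\pi$. Here $a_\tau$ is the true last action. By (\ref{killed}), $v(\pi,\sigma)$ and $v(\pi,\sigma')$ are the expectations of the same $[0,1]$-valued function under $P$ and $P'$. By data processing, it suffices to prove $\KL(P\|P')\le\eta(G)H(p)$.

\underline{Step 2, one transition.} Fix $(k,h_n,b_n)$ of positive probability under $P$. Write
$$
x=\pi_n^{(k)}(\cdot|\bar h_n),\qquad \bar x=\bar\pi_n(\cdot|h_n),\qquad q_{aj}=q(j|i_n,a,b_n),
$$
and $(xq)_j=\sum_ax_aq_{aj}$. Note that $x\ll\bar x$. Since $\pi\in\Pi^{\bl}$, the true action has law $x$ under $P'$ as well, given $\kappa=k$ and $\hat h_n=h_n$. Thus the play stops with the action $a$ with the same probability under both laws. It continues with the recorded pair $(a,j)$ with probability $x_aq_{aj}$ under $P$, and $(xq)_j\bar x_aq_{aj}/(\bar xq)_j$ under $P'$. The relative entropy of this transition is therefore $\sum_jd_j$, where
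$$
d_j=\sum_ax_aq_{aj}\log\frac{x_a\,(\bar xq)_j}{\bar x_a\,(xq)_j}.
$$
If $j$ is not ambiguous at $(i_n,b_n)$, then $d_j=0$. In general, with $f(u,u')=u\log(u/u')-u+u'\ge0$, we have
$$
d_j=\sum_aq_{aj}f(x_a,\bar x_a)-f\big((xq)_j,(\bar xq)_j\big)\le\sum_aq_{aj}f(x_a,\bar x_a).
$$
Summing over the ambiguous states gives $\sum_jd_j\le\eta(G)\sum_af(x_a,\bar x_a)=\eta(G)\KL(x\|\bar x)$.

\underline{Step 3, summation.} The type has the same law under $P$ and $P'$, and so does $b_n$ given the recorded past. The average of $\KL(x\|\bar x)$ over $k\sim p^n$ is the mutual information of $\kappa$ and $a_n$ given $h_n$. This equals $H(p^n)-\EE_P[H(p^{n+1})|h_n]$, where $p^{n+1}$ is defined by the formula above also for $n=\tau$. The chain rule yields
$$
\KL(P\|P')\le\eta(G)\,\EE_P\sum_{n=0}^{\tau}\big(H(p^n)-H(p^{n+1})\big)\le\eta(G)H(p).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
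We may assume $v^*<v^{\bl}$. Let $0<2\varepsilon<v^{\bl}-v^*$. By Lemma \ref{minimax}, some $\pi\in\Pi^{\bl}$ obtains at least $v^{\bl}-\varepsilon$ against every blind policy. Choose $\sigma\in\Sigma$ with $v(\pi,\sigma)\le v^*+\varepsilon$. On the set $\{u\le u'\}$, the function $\kl(u\|u')$ decreases in $u$ and increases in $u'$. Hence Lemma \ref{simulate} gives $\kl(v^*+\varepsilon\|v^{\bl}-\varepsilon)\le\eta(G)H(p)$. Let $\varepsilon\to0$, and apply (\ref{PBH}) for the last assertion.
\end{proof}

\section{The betting games and the lower bound}

In this section we show that Theorem \ref{upper} has the correct order for each channel with linearly independent rows and each number of types.

\begin{thm}\label{main}
There is an absolute constant $c_0>0$ such that, for every channel $W$ with linearly independent rows and every $N\ge2$,
$$
\sqrt{1-N^{-c_0\eta(W)}}\ \le\ \Loss(W,N)\ \le\ \sqrt{1-N^{-\eta(W)}} .
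$$
\end{thm}

The proof is given at the end of the section. We make no attempt to optimize $c_0$. Some hypothesis on the rows is needed: if there are at least two rows and all are equal, then $\eta(W)=1$, but the actions of Player 1 have no effect in a $W$-game and $\Loss(W,N)=0$.

From now on, $W$ has linearly independent rows and $\eta:=\eta(W)>0$. For $f:Y\to\RR$, write $Wf(a)=\sum_yW(y|a)f(y)$. We first find a statistic of the signal which Player 1 can steer, but which contains a definite amount of channel noise.

\begin{lem}\label{direction}
Let $0<\eta'<\eta$. There are $x\in\pq(A)$ of full support, $\lambda\in(0,1-\eta']$ and $\ell:A\to\RR$ with the following properties. Let $(a,y)$ have the law $x(a)W(y|a)$, let $\nu$ be the law of $y$, and put $\psi(y)=\EE[\ell(a)|y]$ and $\bar\psi=W\psi$. Then
\begin{equation}\label{moments}
\EE\ell=\EE\psi=0,\qquad \EE\psi^2=1,\qquad \EE\bar\psi^2=\lambda .
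\end{equation}
Moreover, every function on $A$ with mean zero under $x$ equals $W\zeta$ for some $\zeta:Y\to\RR$ with mean zero under $\nu$.
\end{lem}

\begin{proof}
Let $a^*$ attain the maximum in the definition of $\eta(W)$. Let $x$ give mass $\varepsilon$ to $a^*$ and spread the rest uniformly over the other actions. The operator $Tf(y)=\EE[f(a)|y]$ maps the mean-zero functions in $L^2(x)$ to those in $L^2(\nu)$, and its adjoint is $W$. It is injective because the rows are independent. Thus the smallest eigenvalue $\lambda$ of $WT$ on the mean-zero functions is positive.

For $f=\one_{\{a^*\}}-\varepsilon$ we have
$$
1-\lambda\ge1-\frac{\|Tf\|^2}{\|f\|^2}=\frac{\EE\operatorname{Var}(f|y)}{\varepsilon(1-\varepsilon)}=\frac1{1-\varepsilon}\sum_yW(y|a^*)\,\PP(a\ne a^*|y).
$$
If $y$ is ambiguous, then $\PP(a\ne a^*|y)\to1$ as $\varepsilon\to0$. Hence $1-\lambda\ge\eta'$ for small $\varepsilon$. Let $\ell$ be an eigenvector for $\lambda$ with $\|\ell\|^2=1/\lambda$. Then $\|\psi\|^2=1$ and $\bar\psi=\lambda\ell$, which gives (\ref{moments}).

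Finally, $W:\RR^Y\to\RR^A$ is onto, and the mean of $W\zeta$ under $x$ equals the mean of $\zeta$ under $\nu$.
\end{proof}

Put $L=\max_a|\ell(a)|$, so that $|\psi|\le L$. A function $b:Y\to\RR$ with mean zero under $\nu$ is called a \emph{fair bet}.

\medskip\noindent{\bf The betting game.} Its parameters are an integer $d\ge1$, a step $\delta\in(0,1/L]$, a time budget $\Lambda\ge32$, an initial capital $w_0\in(0,1)$, a sojourn time $\Delta>0$, and a finite set $B$ of fair bets. The set $B$ is the action set of Player 2. The type is uniform on $K=\{-1,1\}^d$. Only the first
$$
J:=2d\lceil\Lambda/\delta^2\rceil
$$
decision epochs matter. We call them stages and number them $t=1,\dots,J$. At stage $t$ the actions are $a_t,b_t$ and the signal is $y_t$.

The signals divide the stages into consecutive \emph{rounds}. In each round a walk $m$ starts at $0$ and moves by $\delta\psi(y_t)$ at stage $t$. The round ends as soon as $|m|\ge1$, and the sign of $m$ at that time is its output. Let $\omega_r$ be the output of round $r$. Player 1 \emph{succeeds} if $d$ rounds have ended by stage $J$ and $(\omega_1,\dots,\omega_d)=\kappa$.

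The capital of Player 2 is $w_t=w_{t-1}+b_t(y_t)$ if $w_{t-1}+\min_yb_t(y)\ge0$, and $w_t=w_{t-1}$ otherwise. The state consists of the last signal and the list of the pairs $(b_t,y_t)$ so far. The list is frozen after stage $J$. The payoff rate is $0$ during the first $J$ stages, and from then on it equals
$$
\mathcal R:=(1-w_J)^+\,\one_{\{\text{Player 1 succeeds}\}} .
$$
This is a finite $W$-game, and
\begin{equation}\label{payoff}
v(\pi,\sigma)=e^{-\alpha J\Delta}\,\EE^{\pi,\sigma}\mathcal R .
\end{equation}

\begin{lem}\label{blind}
For every choice of $B$, Player 1 has a policy such that, against every blind policy,
$$
\EE\mathcal R\ge1-w_0-dL\delta-(16/\Lambda)^d .
$$
\end{lem}

\begin{proof}
Put $R_0=1+L\delta$. In round $r\le d$, when the walk is at $m$ and $\kappa_r=\theta$, let Player 1 choose $a$ with probability
$$
x(a)\Big(1+\frac{\delta\theta\,\ell(a)}{R_0+\theta m}\Big).
$$
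This is a probability distribution because $\EE\ell=0$ and $R_0+\theta m>L\delta$. After round $d$ she plays $x$. In round $r\le d$, the signal $y$ then has probability
$$
\nu(y)\,\frac{R_0+\theta(m+\delta\psi(y))}{R_0+\theta m}.
$$
These ratios telescope. Let $m^{(r)}$ be the last position of the $r$-th walk up to stage $J$, with $m^{(r)}=0$ if that round has not begun. Then
\begin{equation}\label{joint}
\PP(\kappa=k,\ y_1,\dots,y_J)=\prod_{r=1}^d\frac{1+k_rm^{(r)}/R_0}2\ \prod_{t=1}^J\nu(y_t).
\end{equation}
Summing over $k$ shows that the signals are independent with law $\nu$.

This policy ignores the bets, and a blind policy ignores the actions $a_t$. The joint law of the bets and the signals is therefore $\prod_t\sigma_t(b_t|b_1,y_1,\dots,b_{t-1},y_{t-1})\,\nu(y_t)$. Since the bets are fair, $\EE w_J=w_0$. As $\mathcal R\ge1-w_J-\one_{\{\text{Player 1 fails}\}}$, it remains to bound the probability of failure.

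By (\ref{joint}), given signals for which round $r$ has ended, the probability of $\kappa_r\ne\omega_r$ is at most $(1-1/R_0)/2\le L\delta$.

Next, $m^2-\delta^2t$ is a martingale within a round, and $|m|\le2$. From any position, the expected remaining length of the round is thus at most $4/\delta^2$. Let the rounds continue beyond the $d$-th, and divide the $J$ stages into $2d$ blocks of equal length. Given the earlier signals, the probability that no round ends in a given block is at most $4/\Lambda$. If fewer than $d$ rounds end, then there are $d$ such blocks. This has probability at most $\binom{2d}d(4/\Lambda)^d\le(16/\Lambda)^d$.
\end{proof}

We turn to a Player 2 who sees the actions. A \emph{betting rule} assigns a fair bet to each sequence $(a_1,y_1,\dots,a_{t-1},y_{t-1})$. A rule uses finitely many bets in $J$ stages. We shall first choose the rule and then let $B$ be the set of these bets, so that the rule is a policy in the betting game. Lemma \ref{blind} applies to this $B$.

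The next lemma concerns a single round, with stages counted from its beginning. It says that Player 2 can make a bounded bet with an advantage of order $\sqrt\eta$, whichever output Player 1 is aiming at.

\begin{lem}\label{round}
Take $\eta'=\eta/2$ in Lemma \ref{direction} and put $\gamma=\sqrt\eta/750$. For all sufficiently small $\delta$, there are a betting rule for one round and two functions $\hat g(1),\hat g(-1)$ of the actions and signals of the round, with values in $[-1,1]$, such that:
\begin{itemize}
\item[\rm(i)] along every sequence of actions and signals, the accumulated gain stays in $[-1,1]$;
\item[\rm(ii)] if the output of the round is $\theta$, then the final gain equals $\hat g(\theta)$;
\item[\rm(iii)] $\EE\hat g(\theta)\ge\gamma$ for both values of $\theta$, under every behaviour of Player 1 for which the round ends almost surely.
\end{itemize}
\end{lem}

\begin{proof}
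We prove the statement with $[-2,2]$ and $2\gamma$ in place of $[-1,1]$ and $\gamma$. Halving then gives the lemma. Below, $C$ denotes constants that do not depend on $\delta$.

\underline{Step 1, the rule.} Put $s=\sqrt{1-\lambda}\in[\sqrt{\eta/2},1)$ and
$$
\xi(a,y)=\frac{\psi(y)-\bar\psi(a)}s,\qquad \chi(a)=1+\sum_yW(y|a)\xi(a,y)^2 .
$$
Thus $\xi$ has mean zero given $a$. Under the law $x(a)W(y|a)$, (\ref{moments}) gives $\EE\xi\psi=s$ and $\EE\chi=2$, so that $\xi\psi-\frac s2\psi^2$ and $\frac s4\chi$ have the same mean. By Lemma \ref{direction}, there is a fair bet $\zeta$ with
\begin{equation}\label{hedge}
\sum_yW(y|a)\Big[\xi(a,y)\psi(y)-\frac s2\psi(y)^2+\zeta(y)\Big]=\frac s4\chi(a),\qquad\forall a\in A .
\end{equation}
Let $m_t$ be the walk, $\tau$ the length of the round, and $g_t$ the accumulated gain. Define
$$
\Xi_t=\delta\sum_{u\le t}\xi(a_u,y_u),\qquad I_t=\delta^2\sum_{u\le t}\chi(a_u),\qquad Z_t(z)=g_t-\Xi_t\,(z-m_t)\quad(z\in\RR).
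$$
Let $\rho$ be the first $t$ at which $|m_t|\ge1$, or $I_t\ge2$, or $\max_{\theta=\pm1}|Z_t(\theta)|\ge1$. Then $\rho\le\tau$, and $\rho\le\lceil2/\delta^2\rceil$ because $\chi\ge1$. The bets are
$$
b_t=\begin{cases}(s\,m_{t-1}-\Xi_{t-1})\,\delta\psi+\delta^2\zeta,&t\le\rho,\\[2pt]-\Xi_\rho\,\delta\psi,&\rho<t\le\tau.\end{cases}
$$
They are fair, and
\begin{equation}\label{gain}
g_t=Z_{t\wedge\rho}(m_t),\qquad t\le\tau .
\end{equation}

\underline{Step 2, pathwise bounds.} For $t\le\rho$ and $\theta=\pm1$, expanding the increment of $\Xi_tm_t$ gives
\begin{equation}\label{dZ}
Z_t(\theta)-Z_{t-1}(\theta)=\frac s2(m_t^2-m_{t-1}^2)+\delta(m_{t-1}-\theta)\xi+\delta^2\Big[\xi\psi-\frac s2\psi^2+\zeta\Big],
\end{equation}
where $\xi,\psi,\zeta$ are evaluated at $(a_t,y_t)$. Since $|m_{t-1}|<1$, this increment is at most $C\delta$ in absolute value. Hence, for $t\le\rho$, we have $|Z_t(\pm1)|\le1+C\delta$ and
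$$
|\Xi_t|=\tfrac12|Z_t(1)-Z_t(-1)|\le1+C\delta .
$$
Also $|m_t|\le1+L\delta$ for $t\le\tau$. For small $\delta$, (\ref{gain}) therefore gives $|g_t|\le2$, and $|g_\tau-Z_\rho(\theta)|\le2L\delta$ when the output is $\theta$.

Set $\hat g(\theta)=g_\tau$ if the output is $\theta$, and $\hat g(\theta)=Z_\rho(\theta)$ otherwise. Then (i) and (ii) hold, $|\hat g(\theta)|\le2$, and
\begin{equation}\label{proxy}
\hat g(\theta)\ge Z_\rho(\theta)-2L\delta .
\end{equation}

\underline{Step 3, the mean.} Put $\Theta_t=m_t^2/2+I_t/4$ and $M_t(\theta)=Z_t(\theta)-s\Theta_t$ for $t\le\rho$. By (\ref{hedge}) and (\ref{dZ}), the increment of $M(\theta)$ at stage $t$ has mean zero given the past and $a_t$. Its conditional second moment is at most
$$
8\delta^2(\chi(a_t)-1)+C\delta^4\le8\delta^2\chi(a_t)
$$
for small $\delta$. Since $\rho$ is bounded, we obtain
$$
\EE Z_\rho(\theta)=s\,\EE\Theta_\rho,\qquad \EE M_\rho(\theta)^2\le8\,\EE I_\rho\le32\,\EE\Theta_\rho .
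$$
If $\Theta_\rho<1/2$, then $|m_\rho|<1$ and $I_\rho<2$. In that case $|Z_\rho(\theta)|\ge1$ for some $\theta$, and so $|M_\rho(\theta)|\ge1/2$. The inequalities of Markov and Chebyshev give
$$
1\le\PP(\Theta_\rho\ge\tfrac12)+\sum_{\theta=\pm1}\PP(|M_\rho(\theta)|\ge\tfrac12)\le(2+256)\,\EE\Theta_\rho .
$$
By (\ref{proxy}), $\EE\hat g(\theta)\ge s/258-2L\delta\ge s/260\ge2\gamma$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound follows from Theorem \ref{upper}, since $\eta(G)\le\eta(W)$ and $H(p)\le\log N$. The lower bound is trivial if $\eta(W)=0$. Otherwise, consider the betting game with $d=\lfloor\log_2N\rfloor$.

\underline{Step 1, combining the rounds.} Let $\phi$ be a function with $0\le\phi(w)\le w$. In each of the first $d$ rounds, Player 2 multiplies the bets of Lemma \ref{round} by the stake $\phi(w)$, where $w$ is his capital at the start of the round. Afterwards he bets $0$. By (i), no bet can make his capital negative.

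Fix any policy of Player 1. For the analysis, continue the play after stage $J$ with Player 1 using $x$, so that all rounds end almost surely. Let $\hat g_r$ be the functions of Lemma \ref{round} for round $r$, and put
$$
\hat w_0=w_0,\qquad \hat w_r=\hat w_{r-1}+\phi(\hat w_{r-1})\,\hat g_r(\kappa_r).
$$
By (iii), $\hat g_r(\kappa_r)$ has conditional mean at least $\gamma$, given $\kappa$ and the earlier rounds. By (ii), $\hat w_d=w_J$ whenever Player 1 succeeds. Hence $\EE\mathcal R\le\EE(1-\hat w_d)^+$.

Suppose that $w_0$ and $\phi$ are chosen so that these properties force
\begin{equation}\label{target}
\EE(1-\hat w_d)^+\le1-w_0-\Gamma
\end{equation}
for a number $\Gamma$ that depends only on $\gamma$ and $d$. Then Lemma \ref{blind} and (\ref{payoff}) give
$$
v^{\bl}-v^*\ge e^{-\alpha J\Delta}\big(\Gamma-dL\delta-(16/\Lambda)^d\big).
$$
Taking $\Lambda$ large, $\delta$ small and finally $\Delta$ small, we get $\Loss(W,N)\ge\Gamma$. We make two choices.

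\underline{Step 2, constant stakes.} Let $w_0=1/2$ and $z=1/(16\sqrt d)$. Let $\phi(w)=z$ for $w\in[z,1-z]$, and $\phi(w)=0$ otherwise. Then $\hat w_r\in[0,1]$. In the Doob decomposition $\hat w_r=\frac12+M_r+D_r$, the predictable part $D$ is nondecreasing, and $\EE M_d^2\le z^2d=1/256$. Thus $|M_d|<1/8$ with probability at least $3/4$.

On this event there are two cases. If all $d$ stakes $\phi(\hat w_{r-1})$ equal $z$, then $D_d\ge z\gamma d=\gamma\sqrt d/16$. Otherwise $|\hat w_d-\frac12|>\frac7{16}$, which forces $D_d>\frac5{16}$. Since $\EE(1-\hat w_d)=\frac12-\EE D_d$, (\ref{target}) holds with
$$
\Gamma=\tfrac3{64}\min\{1,\gamma\sqrt d\}.
$$

\underline{Step 3, proportional stakes.} Let $w_0=\frac12e^{-\gamma^2d/8}$ and $\phi(w)=\gamma w/2$. For $|g|\le1$ we have $(1+\gamma g/2)^{-1}\le(1-\gamma g/2)/(1-\gamma^2/4)$. Therefore
$$
\EE\,\hat w_d^{-1}\le\frac1{w_0}\Big(\frac{1-\gamma^2/2}{1-\gamma^2/4}\Big)^d\le\frac{e^{-\gamma^2d/4}}{w_0}=4w_0 .
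$$
Since $(1-w)^+\le1/(4w)$ for $w>0$, (\ref{target}) holds with $\Gamma=1-2w_0=1-e^{-\gamma^2d/8}$.

\underline{Step 4, conclusion.} Put $u=\gamma^2d$. If $u\le16$, Step 2 gives
$$
\Loss(W,N)^2\ge(3/256)^2u\ge1-e^{-10^{-4}u}.
$$
If $u\ge16$, Step 3 gives $\Loss(W,N)^2\ge1-2e^{-u/8}\ge1-e^{-u/16}$. As $d\ge\frac12\log N$, the theorem holds with $c_0=10^{-11}$.
\end{proof}

An erasure channel and a binary symmetric channel both have independent rows in the ranges below. The ambiguity of the first is its erasure probability, and the ambiguity of the second is $1$. This gives the following contrast.

\begin{cor}
Let $N\ge2$.
\begin{itemize}
\item[\rm(1)] Suppose that $|A|\ge2$ and that $W$ erases the action with probability $\varepsilon\in(0,1)$ and shows it otherwise. Then $\Loss(W,N)$ is within absolute constant factors of $\min\{1,\sqrt{\varepsilon\log N}\}$.
\item[\rm(2)] Suppose that $|A|=2$ and that $W$ shows the wrong action with probability $\varepsilon\in(0,1/2)$ and the right one otherwise. Then $\Loss(W,N)\ge\sqrt{1-N^{-c_0}}$, however small $\varepsilon$ is.
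\end{itemize}
\end{cor}

\section{The exact constant for many types}

Theorem \ref{main} leaves a constant factor in the exponent. We now show that nothing can be gained in the inequality (\ref{intro}) itself when the number of types is large.

\begin{thm}\label{exact}
Let $W$ have linearly independent rows, and let $\eta=\eta(W)>0$. For every $\varepsilon\in(0,\eta)$ and all sufficiently large $N$, there is a $W$-game with at most $N$ types such that
\begin{equation}\label{extreme}
v^*\le\varepsilon\qquad\text{and}\qquad v^{\bl}\ge1-N^{-\eta+\varepsilon}.
\end{equation}
Consequently, with the supremum taken over the $W$-games with at most $N$ types,
$$
\lim_{N\to\infty}\frac{\sup\kl(v^*\|v^{\bl})}{\log N}=\eta(W).
$$
\end{thm}

We use the betting game with a different rule. Player 2 scores each of the two possible outputs of a round by a log-likelihood from which he has removed the channel noise. He then bets according to exponential weights, with the eigenvalue $\lambda$ as temperature.

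\begin{lem}\label{growth}
Fix the objects of Lemma \ref{direction} and a number $R>1$. There is a constant $C$, depending only on $W$, these objects and $R$, with the following property. For all sufficiently small $\delta$ and all $d$ and $\Lambda$, there is a betting rule which keeps the capital positive and for which, under every policy of Player 1,
$$
\log\frac{w_J}{w_0}\ge d\Big[\log\Big(1+\frac1R\Big)-\lambda\log2\Big]+M-CJ\delta^3\qquad\text{whenever Player 1 succeeds},
$$
where $M$ is a random variable with $\EE M^2\le CJ\delta^2$.
\end{lem}

\begin{proof}
\underline{Step 1, the rule.} By (\ref{moments}) and Lemma \ref{direction}, there is a fair bet $\zeta$ with
\begin{equation}\label{hedge2}
W\zeta=\tfrac12\big(\bar\psi^2/\lambda-W(\psi^2)\big).
\end{equation}
Consider a stage in one of the first $d$ rounds, with the walk at $m\in(-1,1)$. For $\theta=\pm1$ put
$$
u_\theta=\frac\theta{R+\theta m},\qquad l_\theta(y)=\log\big(1+\delta u_\theta\psi(y)\big).
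$$
Thus $|u_\theta|\le1/(R-1)$, and $l_\theta(y_t)$ is the increment of $\log(R+\theta m)$ at this stage.

Player 2 keeps two scores $S_\theta$. They are $0$ at the start of each round, and $Wl_\theta(a_t)$ is added to $S_\theta$ after stage $t$. Define
$$
\Phi=\lambda\log\Big(\frac12\sum_{\theta=\pm1}e^{S_\theta/\lambda}\Big).
$$
Then $\Phi=0$ at the start of a round, and always
\begin{equation}\label{softmax}
\Phi-S_\theta\ge-\lambda\log2,\qquad\theta=\pm1 .
\end{equation}
Let $\bar u$ and $\hat u$ be the mean and the variance of $u_\theta$ under the weights proportional to $e^{S_\theta/\lambda}$, computed before the stage. The bet is $w_{t-1}f$, where
$$
f=\delta\bar u\,\psi+\delta^2\hat u\,\zeta .
$$
It is fair, and $|f|\le1/2$ for small $\delta$. After round $d$ the bet is $0$.

\underline{Step 2, one stage.} Let $\Phi'(a)$ be the next value of $\Phi$ if Player 1 chooses $a$. The expansions below are uniform in $a$, $m$ and the weights. We have
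$$
Wl_\theta=\delta u_\theta\bar\psi-\tfrac12\delta^2u_\theta^2\,W(\psi^2)+O(\delta^3).
$$
Up to $O(\delta^3)$, the increment $\Phi'-\Phi$ is the weighted mean of $Wl_\theta$ plus $1/(2\lambda)$ times its weighted variance. Hence
$$
\Phi'-\Phi=\delta\bar u\bar\psi-\tfrac12\delta^2(\bar u^2+\hat u)W(\psi^2)+\frac{\delta^2\hat u}{2\lambda}\bar\psi^2+O(\delta^3).
$$
On the other hand,
$$
W\log(1+f)=\delta\bar u\bar\psi+\delta^2\hat u\,W\zeta-\tfrac12\delta^2\bar u^2\,W(\psi^2)+O(\delta^3).
$$
By (\ref{hedge2}), it follows that
\begin{equation}\label{match}
\big(W\log(1+f)\big)(a)=\Phi'(a)-\Phi+O(\delta^3),\qquad\forall a\in A .
\end{equation}

\underline{Step 3, summation.} At a stage $t$ of round $r\le d$, let $\theta=\kappa_r$ and $\varphi=\log(1+f)-l_\theta$. Put $\epsilon_t=\varphi(y_t)-W\varphi(a_t)$, and put $\epsilon_t=0$ after round $d$. Given the type, the past and $a_t$, the variable $\epsilon_t$ has mean zero. It is also $O(\delta)$. Hence $M=\sum_{t\le J}\epsilon_t$ satisfies $\EE M^2\le CJ\delta^2$. By (\ref{match}), at each stage of round $r\le d$,
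$$
\log\frac{w_t}{w_{t-1}}=l_\theta(y_t)+\big[\Phi'(a_t)-\Phi-Wl_\theta(a_t)\big]+\epsilon_t+O(\delta^3).
$$
Suppose that the round ends with output $\theta$. Over this round, the first terms sum to $\log((R+\theta m)/R)\ge\log(1+1/R)$, where $m$ is the final position. The brackets sum to the final value of $\Phi-S_\theta$, which is at least $-\lambda\log2$ by (\ref{softmax}). Adding the $d$ rounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Apply Lemma \ref{direction} with $\eta'=\eta-\varepsilon/8$, and choose $R>1$ with $\log_2(1+1/R)\ge1-\varepsilon/8$. These choices do not depend on $N$. Take the betting game for the rule of Lemma \ref{growth}, with
$$
d=\lfloor\log_2N\rfloor,\qquad\delta=4^{-d},\qquad\Lambda=32,\qquad w_0=2^{-(\eta-\varepsilon/2)d},\qquad\Delta=\frac{2^{-d}}{\alpha J}.
$$
Then $J\delta^2\le66d$. For large $d$, Lemma \ref{growth} shows that, whenever Player 1 succeeds,
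$$
\log w_J\ge\frac\varepsilon4\,d\log2+M-1,\qquad\text{where }\EE M^2\le66Cd .
$$
The payoff $\mathcal R$ vanishes unless Player 1 succeeds and $w_J<1$. By Chebyshev's inequality this event has probability $O(1/d)$, uniformly over her policies. Hence $v^*\le\varepsilon$ for large $N$.

By Lemma \ref{blind} and (\ref{payoff}), for large $N$,
$$
1-v^{\bl}\le w_0+dL4^{-d}+2^{-d}+2^{-d}\le4w_0\le8N^{-\eta+\varepsilon/2}\le N^{-\eta+\varepsilon}.
$$
This proves (\ref{extreme}). For such a game,
$$
\kl(v^*\|v^{\bl})\ge(1-v^*)\log\frac1{1-v^{\bl}}-\log2\ge(1-\varepsilon)(\eta-\varepsilon)\log N-\log2 .
$$
Since $\varepsilon$ is arbitrary, the lower limit in the theorem is at least $\eta$. The upper limit is at most $\eta$ by Theorem \ref{upper}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AM} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.

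\bibitem{BGSW} P. Belzig, L. Gao, G. Smith and P. Wu, Reverse-type data processing inequality, arXiv:2411.19890.

\bibitem{BH} J. Bretagnolle and C. Huber, Estimation des densit\'es: risque minimax, \emph{Z. Wahrsch. Verw. Gebiete} 47 (1979), 119--137.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}, Cambridge University Press, 2006.

\bibitem{CGL} F. Chen, X. Guo and Z.-W. Liao, Discounted semi-Markov games with incomplete information on one side, arXiv:2107.07499. All references are to the version of July 2021.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{DM} B. De Meyer, Repeated games, duality and the central limit theorem, \emph{Math. Oper. Res.} 21 (1996), 237--251.

\bibitem{DMS} B. De Meyer and H. Moussa Saley, On the strategic origin of Brownian motion in finance, \emph{Internat. J. Game Theory} 31 (2003), 285--319.

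\bibitem{GPR} F. Gensbittel, M. P\k{e}ski and J. Renault, Value-based distance between information structures, \emph{Theoretical Economics} 17 (2022); arXiv:2109.06656.

\bibitem{G} O. Gossner, Simple bounds on the value of a reputation, \emph{Econometrica} 79 (2011), 1627--1641.

\bibitem{Ke} J. L. Kelly, A new interpretation of information rate, \emph{Bell System Tech. J.} 35 (1956), 917--926.

\bibitem{Ky} A. S. Kyle, Continuous auctions and insider trading, \emph{Econometrica} 53 (1985), 1315--1335.

\bibitem{LLS} L. Li, C. Langbort and J. Shamma, An LP approach for solving two-player zero-sum repeated Bayesian games, arXiv:1703.01957.

\bibitem{N} A. Neyman, The maximal variation of martingales of probabilities and repeated games with incomplete information, \emph{J. Theoret. Probab.} 26 (2013), 557--567.

\bibitem{PW} Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, arXiv:1508.06025.

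\bibitem{R} D. Rosenberg, Duality and Markovian strategies, \emph{Internat. J. Game Theory} 27 (1998), 577--597.

\bibitem{SV} G. Shafer and V. Vovk, \emph{Probability and Finance: It's Only a Game!}, Wiley, 2001.

\bibitem{SF} O. Shayevitz and M. Feder, Optimal feedback communication via posterior matching, \emph{IEEE Trans. Inform. Theory} 57 (2011), 1186--1222.

\bibitem{S} S. Sorin, \emph{A First Course on Zero-Sum Repeated Games}, Springer, 2002.

\end{thebibliography}
\end{document}
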